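# An algebraic characterization of decision trees and decision lists in terms of threshold degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision tree of rank $k$ can be rewritten as a decision list of width $k$ [Bl], and such a list is the sign of a polynomial of degree $k$. Galesi [G] described, by their syntax, the lists that come from trees. We show that for composed functions both steps can be reversed without loss. For every total or partial boolean function $f$, the threshold degree of $f$ composed with an alternating decision list of polynomial length *equals* the decision tree depth of $f$. For every inner function of large enough approximate degree, the threshold degree of the composition is at least the decision list width of $f$, and one inner function attains this bound. It follows that functions with a DNF and a CNF of size $N$ can need threshold degree almost $\log^2N$, and that computing the threshold degree of a formula is EXPTIME-complete.

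## 1 Introduction

Rank was introduced for decision trees in [EH], and decision lists in [R]. Write $r(f)$ for the least rank of a tree for $f$, $w(f)$ for the least width of a list, and $\deg_\pm(f)$ for the *threshold degree*, the least degree of a polynomial whose sign computes $f$. Blum's simulation [Bl] gives
$$\deg_\pm(f)\le w(f)\le r(f).$$
This chain is a standard route to learning algorithms. Galesi [G] asked which lists are trees in disguise, characterized them as the *tree-like* lists, and recovered the tree from the list. His criterion concerns the way a list is written. We ask when the *function* forces every list, and even every polynomial, to be no better than a tree.

We answer this for compositions $f\circ g$. The closest earlier results on their threshold degree are these:

- Minsky and Papert [MP] proved $\deg_\pm(\mathrm{AND}_n\circ\mathrm{OR}_{4n^2})=n$.
- Sherstov [S1] and Lee [L] proved $\deg_\pm(f\circ g)\ge\deg_\pm(f)\deg_\pm(g)$. This gains nothing when $g$ is a halfspace.
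- Sherstov [S2], building on [BT], proved $\deg_\pm(\mathrm{AND}_n\circ g)=\Omega(\min\{n,d\})$ when $g$ has one-sided approximate degree $d$.
- Bouland, Chen, Holden, Thaler and Vasudevan [BCHTV] proved the same bound with gapped majority as the outer function, when $g$ has approximate degree $d$.

Apart from the product bound, each of these treats a particular outer function. We treat all outer functions, total or partial, and obtain exact answers. Let $f$ have $n$ variables and decision tree depth $D(f)$, and let $\mathrm{OMB}_m$ be the alternating decision list on $m$ variables.

- **Polynomials give lists** (Theorem 1). If $g$ is hard to approximate with inverse polynomial advantage, then $\deg_\pm(f\circ g)\ge w(f)$. Equality holds for a suitable $g$. So decision list width measures exactly how well $f$ turns approximate degree into threshold degree. For $g=\mathrm{OR}_m$ of polynomial size, the threshold degree equals the least width of a list for $f$ without negated variables.
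- **Polynomials give trees** (Theorem 2). Once $m$ exceeds a bound of order $D(f)^3+D(f)^2\log n$,
$$\deg_\pm(f\circ\mathrm{OMB}_m)=w(f\circ\mathrm{OMB}_m)=r(f\circ\mathrm{OMB}_m)=D(f).$$

We give two applications.

- A function with a DNF and a CNF of size $N$ has rank $O(\log^2N)$ [EH]. Superpolynomial lower bounds on the size of trees for such functions were proved in [JRSW]. We show that their threshold degree can be $\Omega((\log N/\log\log N)^2)$. Thus neither lists nor polynomials can lower the exponent 2.
- Deciding whether a given formula has threshold degree at most a given $k$ is EXPTIME-complete (Theorem 3).

The proofs use dual witnesses for the inner function, as in [BT, S2, BCHTV], and Beigel's idea [Be] of forcing a polynomial to keep growing. The new tool is a weight on partial inputs that charges a fixed factor for each block. Sorting terms by this weight gives the list. Maximizing it over the positions of a decision tree adversary gives the bound on depth.

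## 2 Preliminaries

### 2.1 Definitions

Logarithms are in base 2. A *boolean function* on $n\ge1$ variables maps a set $\operatorname{dom}f\subseteq\{0,1\}^n$ to $\{0,1\}$. It is *total* if its domain is the whole cube. Trees, lists and polynomials have to be correct only on the domain.

If $g$ has $m$ variables, then
$$(f\circ g)(x^1,\dots,x^n)=f(g(x^1),\dots,g(x^n))$$
wherever the right side is defined. The strings $x^i\in\{0,1\}^m$ are the *blocks*.

A real polynomial $p$ *sign-represents* $f$ if $(2f(x)-1)p(x)>0$ on $\operatorname{dom}f$. The least degree of such a polynomial is $\deg_\pm(f)$. For $W\ge1$, let $\deg_W(g)$ be the least degree of a polynomial $q$ with
$$1\le(2g(y)-1)\,q(y)\le W\qquad\text{for all }y\in\operatorname{dom}g.$$
This is the approximate degree of $2g-1$ with error $(W-1)/(W+1)$, with no condition outside the domain. It does not increase with $W$. Standard error reduction gives $\deg_2(g)=O(W^2\deg_W(g))$.

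We use three inner functions:

- $\mathrm{OR}_m$ is the disjunction of $m$ variables.
- $E_m(u,v)$ is defined for $u,v\in\{0,1\}^m$ when exactly one of the two strings is nonzero. Its value is 1 if $u\ne0$ and 0 if $v\neq0$.
- $\mathrm{OMB}_m(y)$, the *odd-max-bit* function, is the parity of the largest $j$ with $y_j=1$. We set $\mathrm{OMB}_m(0)=0$.

### 2.2 Decision trees, decision lists and polynomials

A *term* is a conjunction of literals on distinct variables. Its *width* is the number of literals, and it is *monotone* if none is negated. A *decision list* is a sequence $(t_1,b_1),\dots,(t_s,b_s)$ of terms and bits in which $t_s$ is the empty term. It outputs the bit of the first satisfied term. Its width is the largest width of a term. We write $w(f)$ for the least width of a list for $f$, and $w^+(f)$ for the least width of a list of monotone terms. Both are at most $n$. For $w^+$, list the points of the domain by decreasing Hamming weight.

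In a decision tree a leaf has rank 0. A node whose subtrees have ranks $a$ and $b$ has rank $a+1$ if $a=b$, and $\max(a,b)$ otherwise. The least rank and the least depth of a tree for $f$ are $r(f)$ and $D(f)$.

**Proposition 2.1** *For every $f$ and $m$, we have $\deg_\pm(f)\le w(f)\le r(f)$ and $r(f\circ\mathrm{OMB}_m)\le D(f)$.*

*Proof.* A list is sign-represented by $\sum_j3^{-j}(2b_j-1)t_j$. The second inequality is Blum's theorem [Bl].

For the last one (see also [DM]), replace each query to $f$ by a path that scans the block from position $m$ down to its first 1. A path whose hanging subtrees have rank at most $k$ has rank at most $k+1$. The claim follows by induction on the depth. □

The next lemma is the classical symmetrization argument [MP, NS].

**Lemma 2.1** *Let $q$ have degree at most $d$ on $\{0,1\}^b$, where $d\ge1$ and $b>d^2$. Let $\bar q(t)$ be its average over the strings of Hamming weight $t$, and let $H=\max_{t\in\{0,\dots,b\}}|\bar q(t)|$. Then*
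$$|\bar q(1)-\bar q(0)|\le\frac{2d^2H}{b-d^2}.\tag{1}$$
*If $b\ge5d^2$, then moreover:*

*(a) some $y\ne0$ has $|q(y)|\ge|q(0)|/2$;*

*(b) if $q(y)q(0)<0$ for all $y\ne0$, then some $y\ne0$ has $|q(y)|>2|q(0)|$.*

*Proof.* The function $\bar q$ agrees with a univariate polynomial of degree at most $d$. Let $c$ be the maximum of $|\bar q'|$ on the real interval $[0,b]$. On this interval $|\bar q|\le H+c/2$. Markov's inequality gives $c\le(2d^2/b)(H+c/2)$, and (1) follows.

For $b\ge5d^2$ the right side of (1) is at most $H/2$. If $H=|q(0)|$, then $|\bar q(1)|\ge|q(0)|/2$. Otherwise $H$ is attained at a nonzero weight. This proves (a). Under the hypothesis of (b) we have $|q(0)|<|\bar q(1)-\bar q(0)|\le H/2$, which proves (b). □

## 3 Weighted placements

Throughout this section fix $n\ge1$ and $d\ge0$, and put
$$\lambda=2(d+1),\qquad W=17n(d+1).$$
A *measure* is any real function on $\{0,1\}^m$, and its *mass* is the sum of its values. Write $\mu\equiv\nu$ if $\sum_y\mu(y)q(y)=\sum_y\nu(y)q(y)$ for all polynomials $q$ of degree at most $d$.

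The first lemma provides a neutral measure $\omega$. For polynomials of degree $d$, a small perturbation makes it look like a mixture of inputs with either prescribed value.

**Lemma 3.1** *Suppose $\deg_W(g)>d$. There is a measure $\omega$ of mass 1, supported on $g^{-1}(0)$, such that for each $b\in\{0,1\}$*
$$\alpha_b\equiv\omega+\varepsilon_b\pi_b.$$
*Here $\alpha_b$ is a nonzero nonnegative measure on $g^{-1}(b)$, $\pi_b$ is a probability distribution on $g^{-1}(b)$, and $0\le\varepsilon_b\le1/(4n\lambda)$.*

*Proof.* The linear inequalities defining $\deg_W(g)$ have no solution of degree at most $d$. By Farkas' lemma there are nonnegative measures $\alpha,\beta$ on $\operatorname{dom}g$, with masses $A$ and $B$, such that
$$(2g-1)(\alpha-\beta)\equiv0\qquad\text{and}\qquad A>WB.$$
Let $\alpha_b,\beta_b$ be their restrictions to $g^{-1}(b)$, and put $\omega=\alpha_0-\beta_0$. Then $\omega\equiv\alpha_1-\beta_1$. Testing with the constant polynomial shows that $\omega$ has mass $(A-B)/2>0$.

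Scale $\alpha$ and $\beta$ so that this mass is 1. Then $2=A-B>(W-1)B$, so
$$B<\frac2{W-1}\le\frac1{4n\lambda}.$$
Each $\alpha_b$ has mass at least 1, so $g^{-1}(b)$ is nonempty. Finally write $\beta_b=\varepsilon_b\pi_b$, choosing any distribution $\pi_b$ on $g^{-1}(b)$ if $\beta_b=0$. □

For the rest of the section fix these measures. Let $G$ be $g$ or any extension of $g$ to a larger domain. Let $f$ have $n$ variables, and let $p$ be a polynomial of degree at most $d$ that sign-represents $f\circ G$. Put
$$p[\mu_1,\dots,\mu_n]=\sum_{x^1,\dots,x^n}p(x^1,\dots,x^n)\prod_{i=1}^n\mu_i(x^i).$$
This is linear in each $\mu_i$. It does not change when $\mu_i$ is replaced by a measure $\nu\equiv\mu_i$.

**Definition 3.1 (Placements)** *A placement $C$ consists of a set $U\subseteq[n]$ of occupied blocks and a probability distribution $\mu_i$ for each $i\in U$. Putting $\mu_i=\omega$ for $i\notin U$, its value and its weight are*
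$$P(C)=p[\mu_1,\dots,\mu_n],\qquad\|C\|=|P(C)|\,\lambda^{-|U|}.$$
*It agrees with $z\in\{0,1\}^n$ if $\mu_i$ is supported on $G^{-1}(z_i)$ for every $i\in U$.*

For $B\subseteq U$, let $C-B$ be the placement obtained by vacating the blocks of $B$. A placement with too many blocks gains weight by vacating some.

**Lemma 3.2** *If $\|C\|>0$ and $|U|>d$, then $\|C-B\|>\|C\|$ for some nonempty $B\subseteq U$.*

*Proof.* Choose $A\subseteq U$ with $|A|=d+1$. The sum
$$\sum_{B\subseteq A}(-1)^{|B|}P(C-B)$$
is obtained from $P(C)$ by replacing $\mu_i$ with $\mu_i-\omega$ for every $i\in A$. These differences have mass 0, and every monomial of $p$ misses some block of $A$. Hence the sum is 0.

If the lemma fails, then $|P(C-B)|\le\lambda^{-|B|}|P(C)|$ for all $B\subseteq A$. Therefore
$$|P(C)|\le\big((1+1/\lambda)^{d+1}-1\big)|P(C)|\le(e^{1/2}-1)|P(C)|.$$
This is impossible, since $P(C)\ne0$. □

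A placement with the wrong sign gains weight by occupying more blocks.

**Lemma 3.3** *Let $C$ agree with $z\in\operatorname{dom}f$. For $B\subseteq[n]\setminus U$, let $C+B$ be obtained by placing $\pi_{z_i}$ in each block $i\in B$. If $(2f(z)-1)P(C)\le0$, then $\|C+B\|>2\|C\|$ for some nonempty $B$.*

*Proof.* Let $X$ be the result of evaluating $p$ on $\mu_i$ for $i\in U$ and on $\alpha_{z_i}$ for $i\notin U$. All these measures are nonnegative and nonzero, and the $i$-th is supported on $G^{-1}(z_i)$. So $(2f(z)-1)X>0$, and therefore
$$|X-P(C)|>|P(C)|.$$
On the other hand, Lemma 3.1 and linearity give
$$X=\sum_{B\subseteq[n]\setminus U}\Big(\prod_{i\in B}\varepsilon_{z_i}\Big)P(C+B).$$
If the lemma fails, then $|P(C+B)|\le2\lambda^{|B|}|P(C)|$ for every nonempty $B$. Hence
$$|X-P(C)|\le2\Big(\big(1+\tfrac1{4n}\big)^n-1\Big)|P(C)|\le2(e^{1/4}-1)|P(C)|\le|P(C)|,$$
a contradiction. □

## 4 Some remarks on decision trees and inner functions

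We need the usual adversary for decision trees.

**Lemma 4.1** *To every sequence $i_1,\dots,i_k$ of distinct indices with $k<D(f)$ one can assign answers $a_1,\dots,a_k\in\{0,1\}$ so that:*

- *$a_j$ depends only on $i_1,\dots,i_j$;*
- *$f$ takes both values on $\{z\in\operatorname{dom}f: z_{i_j}=a_j\text{ for all }j\}$.*

*Proof.* If a function has depth $h$, then one of the two ways of fixing any given variable leaves depth at least $h-1$. Always choose such an answer, preferring 0 if both qualify. After $k<D(f)$ answers the remaining function has positive depth, so it takes both values. □

Next we check that the inner functions are hard to approximate.

**Lemma 4.2** *Let $W\ge1$. If $\deg_W(\mathrm{OR}_m)\le d$, then $m\le d^2(W+1)$. If $\deg_W(E_m)\le d$, then $m\le d^2(4W+1)$.*

*Proof.* Both functions are nonconstant, so $d\ge1$. Let $q$ be a polynomial witnessing the hypothesis.

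For $\mathrm{OR}_m$ we may assume $m>d^2$. Then (1) gives $2\le2d^2W/(m-d^2)$.

For $E_m$ we may assume $m\ge5d^2$. Lemma 2.1(a), applied to $q(u,0)$, gives $|q(0,0)|\le2W$. Consider the averages of $q(u,0)$ and of $q(0,v)$ over strings of weight one. By (1), each is within $4d^2W/(m-d^2)$ of $q(0,0)$. They differ by at least 2, and the bound follows. □

For $\mathrm{OMB}_m$ and a given $d\ge1$, cut the positions, starting from position 1, into consecutive *segments* of length $10d^2$. To *write $y\in\{0,1\}^{5d^2}$ in segment $s$ with parity $a$* is to copy $y$ into the positions of that segment that are congruent to $a$ modulo 2.

Suppose a string is zero above segment $s-1$. Writing $y=0$ in segment $s$ leaves it unchanged. Writing any $y\ne0$ there with parity $a$ makes its $\mathrm{OMB}_m$ value equal to $a$.

**Lemma 4.3 ([Be])** *Let $d\ge1$, $2^h\ge W$ and $m\ge10d^2h$. Let $g$ be the restriction of $\mathrm{OMB}_m$ to the strings that are zero above segment $h$. Then $\deg_W(g)>d$.*

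*Proof.* Suppose $q$ witnesses $\deg_W(g)\le d$. Start at $x=0$, where $|q|\ge1$. For $s=1,\dots,h$, write a string $y$ in segment $s$ of $x$ with parity $1-g(x)$. Every $y\ne0$ reverses the sign of $q$. By Lemma 2.1(b) we can choose $y$ so that $|q|$ more than doubles. At the end $|q(x)|>2^h\ge W$, a contradiction. □

## 5 Main Result

### 5.1 Degree $d$ polynomials define width $d$ decision lists

Take $G=g$ in Section 3. We view a term as a placement: a positive literal on the $i$-th variable places $\pi_1$ in block $i$, and a negative one places $\pi_0$. Consider the following procedure.

> *Build-list*$(p)$
>
> 1. For each term $t$ of width at most $d$, compute $P(t)$ and $\|t\|$.
> 2. Put $b_t=1$ if $P(t)>0$, and $b_t=0$ otherwise.
> 3. Sort the items $(t,b_t)$ by nonincreasing weight.
> 4. Return the sorted list, up to and including the empty term.

**Theorem 1** *Let $f$ have $n$ variables, and let $p$ of degree at most $d$ sign-represent $f\circ g$. If $\deg_{17n(d+1)}(g)>d$, then Build-list$(p)$ is a decision list of width at most $d$ for $f$. Consequently, for all $f$ and $g$,*
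$$\deg_\pm(f\circ g)\ \ge\ \min\{w(f),\ \deg_{17n^2}(g)\}.$$

*Proof.* Fix $z\in\operatorname{dom}f$. Call a term *heaviest* if it has the largest weight among all terms, of any width, satisfied by $z$. Let $t$ be heaviest.

The placement $t$ agrees with $z$, and every $t+B$ and $t-B$ is again a term satisfied by $z$. Lemma 3.3 therefore gives $(2f(z)-1)P(t)>0$. In particular $\|t\|>0$, and Lemma 3.2 shows that $t$ has width at most $d$.

So the first term of the sorted list that $z$ satisfies is heaviest, and its bit is $f(z)$.

For the last statement, suppose $d=\deg_\pm(f\circ g)$ is smaller than both quantities. Then $d+1\le w(f)\le n$, so $\deg_{17n(d+1)}(g)\ge\deg_{17n^2}(g)>d$. The first part gives $w(f)\le d$, a contradiction. □

The first equality below shows that $w(f)$ cannot be replaced by anything larger in Theorem 1, for any $f$. The second extends the theorem of Minsky and Papert to all outer functions.

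**Corollary 5.1** *For every $f$ on $n$ variables and every $m\ge1$:*

*(a) $\deg_\pm(f\circ E_m)=w(f)$ if $m\ge69n^4$;*

*(b) $\deg_\pm(f\circ\mathrm{OR}_m)=w^+(f)$ if $m\ge18n\,w^+(f)^3$.*

*Proof.* On the domain of $E_m$, both $E_m$ and its negation are disjunctions of variables. So a term of width $k$ in the values of $E_m$ expands to a disjunction of terms of width $k$. The same holds for a monotone term in the values of $\mathrm{OR}_m$. Expanding each item of a list and applying Proposition 2.1 gives both upper bounds.

In (a), Lemma 4.2 gives $\deg_{17n^2}(E_m)\ge n\ge w(f)$, and Theorem 1 applies.

In (b), suppose $d=\deg_\pm(f\circ\mathrm{OR}_m)<w^+(f)$, and put $W=17n(d+1)$. Then $m>d^2(W+1)$, so $\deg_W(\mathrm{OR}_m)>d$ and *Build-list* computes $f$.

The only zero of $\mathrm{OR}_m$ is the string 0. Hence $\omega$ and $\pi_0$ are both the point mass at 0. Deleting a negative literal from a term therefore preserves its value and multiplies its weight by $\lambda>1$. Heaviest terms have positive weight, so they are monotone. The other items never decide an input of $\operatorname{dom}f$ and can be removed. Thus $w^+(f)\le d$, a contradiction. □

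### 5.2 Degree $d$ polynomials define depth $d$ decision trees

Lemmas 3.2 and 3.3 let us increase the weight of a placement while keeping at most $d$ blocks occupied. To repeat this, the values of the occupied blocks must leave $f$ undetermined. We keep them equal to the answers of the adversary, who is asked about the blocks in order of arrival.

When a block is vacated, the answers for later blocks may change. But those blocks move towards the front of the order, which can happen to each fewer than $d$ times. We reserve one segment for each position in the order, and use it to overwrite the value of the block that arrives there.

**Theorem 2** *Let $f$ be a total or partial function on $n$ variables, let $D=D(f)$, and let $m\ge1$. If $m\ge10D^2(D+2\log n+5)$, then*
$$\deg_\pm(f\circ\mathrm{OMB}_m)=w(f\circ\mathrm{OMB}_m)=r(f\circ\mathrm{OMB}_m)=D.$$
*If $f$ is total, $m\ge80D^3$ suffices.*

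*Proof.* By Proposition 2.1 we only need $\deg_\pm(f\circ\mathrm{OMB}_m)\ge D$. This is clear for $D\le1$. Let $D\ge2$, put $d=D-1$, and suppose that $p$ of degree at most $d$ sign-represents $f\circ\mathrm{OMB}_m$.

Put $W=17nD$ and $h=\lceil\log W\rceil$. Since $D\le n$, we have $h+d\le D+2\log n+5$. So each block has at least $h+d$ segments.

Let $G=\mathrm{OMB}_m$, and let $g$ be its restriction from Lemma 4.3. Then Section 3 applies. The distributions $\pi_0,\pi_1$ are supported on strings that are zero above segment $h$.

Call a placement *legal* if its occupied blocks can be ordered as $i_1,\dots,i_k$, with $k\le d$, so that for every $j$:

1. block $i_j$ holds the point mass at a string $x_j$;
2. $\mathrm{OMB}_m(x_j)$ is the answer $a_j$ that Lemma 4.1 assigns to this order;
3. $x_j$ is zero above segment $h+d+1-j$.

The empty placement is legal, and there are finitely many legal placements. So the following claim is a contradiction.

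**Claim 1** *For every legal placement $C$ there is a legal placement of larger weight.*

*Proof.* Fix an order $i_1,\dots,i_k$ witnessing that $C$ is legal.

**Occupying blocks.** Since $k<D$, the placement $C$ agrees with points of $\operatorname{dom}f$ of both values. Choose such a point $z$ with $(2f(z)-1)P(C)\le0$. By Lemma 3.3, some $C+B$ has weight larger than $2\|C\|$. In particular its weight is positive.

**Vacating blocks.** Apply Lemma 3.2 repeatedly, until at most $d$ blocks are occupied. The weight does not decrease. The value is linear in each distribution. So each remaining $\pi_{z_i}$ can be replaced in turn by a point mass in its support, without decreasing the weight. We obtain a placement $C'$ of point masses with
$$\|C'\|>2\|C\|.$$

**Restoring the answers.** Order the blocks of $C'$ as $i'_1,\dots,i'_l$, where $l\le d$. The surviving blocks of $C$ come first, in their old order, and the new blocks follow. Let $a'_1,\dots,a'_l$ be the answers for this order. Let $u$ be the length of the longest common prefix of the old and new orders.

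For $j\le u$, the string and the answer are unchanged. So conditions 1–3 hold at position $j$.

For $j>u$, the string in block $i'_j$ is zero above segment $h+d-j$. There are two cases.

- If the block is new, its string is zero above segment $h$, and $j\le d$.
- If the block is old, its old position was at least $j$. Equality would mean that all earlier blocks survived, and then $j\le u$. So its old position was at least $j+1$, and condition 3 for $C$ gives the assertion.

For $y\in\{0,1\}^{5d^2}$, form $C'_y$ from $C'$ as follows. For every $j>u$, write the same string $y$ in segment $h+d+1-j$ of block $i'_j$, with parity $a'_j$. Then $C'_0=C'$, and $C'_y$ is legal for every $y\ne0$.

Each variable of an occupied block has been replaced by a constant or by a variable of $y$. Hence $y\mapsto P(C'_y)$ is a polynomial of degree at most $d$. By Lemma 2.1(a), some $y\ne0$ satisfies
$$\|C'_y\|\ge\tfrac12\|C'\|>\|C\|.$$
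This proves the claim. □

Finally, a total function of depth $D\ge1$ depends on fewer than $2^D$ variables. Discard the other variables and apply the first statement, noting that $10D^2(3D+5)\le80D^3$. □

Galesi [G] showed that Blum's procedure turns a tree of rank $k$ into a tree-like list of rank $k$. Thus, for $m$ as in Theorem 2, every list of width $k$ for $f\circ\mathrm{OMB}_m$ can be replaced by a tree-like list of rank at most $k$. The same is true of every sign-representing polynomial of degree $k$.

## 6 Two applications

### 6.1 Functions with a small DNF and a small CNF

If a total function and its negation both have DNFs with at most $N$ terms, then its rank is $O(\log^2N)$ [EH]. The same bound follows for width and threshold degree. We show that it is nearly attained.

**Corollary 6.1** *For infinitely many $N$ there is a total function $F$ such that $F$ and $\neg F$ have DNFs with at most $N$ terms and*
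$$\deg_\pm(F)=\Omega\big((\log N/\log\log N)^2\big).$$
*Also, for infinitely many $N$ there is a total function of threshold degree $(\log N)^{2-o(1)}$ that is constant on each part of a partition of the cube into at most $N$ subcubes.*

*Proof.* The position of the last 1 partitions $\{0,1\}^m$ into $m+1$ subcubes on which $\mathrm{OMB}_m$ is constant. So a term of width at most $k$, composed with $\mathrm{OMB}_m$, is a disjoint union of at most $(m+1)^k$ subcubes.

Let $f=\mathrm{AND}_k\circ\mathrm{OR}_k$, which has depth $k^2$. Both $f$ and $\neg f$ have DNFs with at most $k^k$ terms of width $k$. Take $m=80k^6$, $F=f\circ\mathrm{OMB}_m$ and $N=(k(m+1))^k$. Then $\log N=\Theta(k\log k)$, and $\deg_\pm(F)=k^2$ by Theorem 2.

For the second statement we use [AKK]. For infinitely many $k$, it provides a total $f$ with $D(f)\ge k^{2-o(1)}$ that is constant on each part of a partition into subcubes fixing at most $k$ variables. Such a partition has at most $2^k$ parts. Also $D(f)\le k^2$, by the standard bound of depth by the square of certificate size. Apply Theorem 2 with $m=80k^6$, and take $N=(2(m+1))^k$. □

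### 6.2 Complexity

Corollary 5.1 is exact and uses blocks of polynomial size, so it can serve as a reduction. We start from the game that characterizes resolution width [AD].

A *$k$-family* for a 3-CNF $\varphi$ is a nonempty set $\mathcal H$ of partial assignments of size at most $k$ such that:

- no member falsifies a clause of $\varphi$;
- every restriction of a member is a member;
- for every member $\rho$ of size less than $k$ and every variable, some member extends $\rho$ and assigns that variable.

These are the winning strategies of Duplicator in the boolean existential $k$-pebble game. Berkholz [Ber] proved that deciding whether a $k$-family exists, given $\varphi$ and $k$, is EXPTIME-complete.

Let $\varphi$ have $n$ variables. We define a partial function $f_\varphi$ on $3n$ variables. Its input is a pair $(\rho,Q)$, where $\rho\subseteq[n]\times\{0,1\}$ and $Q\subseteq[n]$. We require that $\rho$ be a partial assignment falsifying no clause, and put
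$$f_\varphi(\rho,Q)=\begin{cases}1&\text{if }Q\subseteq\operatorname{dom}\rho,\\0&\text{if }Q=[n]\ne\operatorname{dom}\rho.\end{cases}$$
All other inputs are outside the domain.

**Lemma 6.1** *For $k<n$, the formula $\varphi$ has a $k$-family if and only if $w^+(f_\varphi)>k$.*

*Proof.* View inputs as sets of variables. Call a nonempty $S\subseteq\operatorname{dom}f_\varphi$ *closed* if every set of at most $k$ variables that lies in a member of $S$ lies in members of $S$ of both values.

By the greedy argument of [R], $w^+(f_\varphi)>k$ if and only if a closed set exists. Indeed, if $S$ is closed, consider any monotone list of width at most $k$. Its first term satisfied by a member of $S$ gives a wrong answer on some member. If no set is closed, we can always append a term that decides some of the remaining inputs and makes no error on them.

Suppose $\mathcal H$ is a $k$-family. Let $S$ consist of the points of the domain whose first component is in $\mathcal H$. Let $(\rho,Q)$ have size at most $k$ and lie in a member of $S$. Then $\rho\in\mathcal H$. The pair lies in $(\rho,[n])\in S$, which has value 0 because $k<n$. Since $|\rho|+|Q|\le k$, we can also extend $\rho$ inside $\mathcal H$ to some $\rho'$ that assigns all of $Q$. Then $(\rho',Q)\in S$ has value 1. So $S$ is closed.

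Conversely, let $S$ be closed. Let $\mathcal H$ consist of the $\rho$ of size at most $k$ such that $(\rho,\emptyset)$ lies in a member of $S$. Only the extension property needs proof. Take $\rho\in\mathcal H$ with $|\rho|<k$, and $i\in[n]$. The pair $(\rho,\emptyset)$ lies in a member of value 0, and that member also contains $(\rho,\{i\})$. By closure, $(\rho,\{i\})$ lies in a member of value 1. This member assigns the variable $i$, which gives the required extension. □

To pass to total functions, we add a certificate of membership in the domain from which a polynomial of low degree gains nothing. The construction is a randomizing tableau for Barrington's programs, an idea from cryptography [K, DFKNS].

**Lemma 6.2** *Given formulas for the domain and the values of a partial function $F$, one can construct in polynomial time a formula for a total function $F^*$ with*
$$\deg_\pm(F)\le\deg_\pm(F^*)\le\max\{\deg_\pm(F),28\}.$$

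*Proof.* Let $F$ have $N$ variables. By Barrington's theorem [Ba], we can construct in polynomial time maps $\gamma_1(x),\dots,\gamma_L(x)$ into the group $S_5$, each depending on one bit of $x$, whose product is the identity $1$ exactly when $x\in\operatorname{dom}F$.

Introduce new group elements $a_{\ell,j}$, $r_{\ell,j}$ and $s_j$, each encoded by 7 bits. For $1\le\ell\le N+1$ and $1\le j\le L$, impose the constraints
$$a_{0,j}=\gamma_j(x),\qquad a_{\ell,j}=r_{\ell,j-1}^{-1}\,a_{\ell-1,j}\,r_{\ell,j},\qquad r_{\ell,0}=r_{\ell,L}=1,$$
$$s_j=s_{j-1}\,a_{N+1,j},\qquad s_0=s_L=1.$$
An invalid encoding violates every constraint in which it occurs.

The constraints force all rows $a_\ell=(a_{\ell,1},\dots,a_{\ell,L})$ to have the same product. So they are satisfiable exactly when $x\in\operatorname{dom}F$. In that case each choice of the $r_{\ell,j}$ with $0<j<L$ determines one solution. Let $F^*$ equal $F(x)$ if all constraints hold, and 0 otherwise.

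Each constraint involves at most 28 bits. So the number $V$ of violated constraints is a polynomial of degree at most 28. If $p$ sign-represents $F$, then $p-KV$ sign-represents $F^*$ for large $K$. This proves the upper bound.

For the lower bound, let $p^*$ of degree $d$ sign-represent $F^*$. Since $\deg_\pm(F)\le N$, we may assume $d\le N$. For $x\in\operatorname{dom}F$, average $p^*$ over a uniformly random solution. The average has sign $2F(x)-1$. It suffices to show that the average of each monomial agrees on $\operatorname{dom}F$ with a polynomial of degree at most $d$ in $x$.

Fix a monomial. There is an $\ell\in\{1,\dots,N+1\}$ such that it contains no bit of any $r_{\ell,j}$. Call a factor *early* if it is a bit of $x$, or of some $a_{\ell',j}$ or $r_{\ell',j}$ with $\ell'<\ell$. Call the other factors *late*. We have
$$a_{\ell,1}\cdots a_{\ell,j}=a_{\ell-1,1}\cdots a_{\ell-1,j}\;r_{\ell,j}.$$
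So, given all choices in the rows before $\ell$, the row $a_\ell$ is uniform among the tuples with product 1. The late factors are functions of $a_\ell$ and of the choices in later rows. Hence they are independent of the early factors, and their joint distribution does not depend on $x$.

The average of the monomial is therefore a constant times the average of its early part. For fixed random choices, each early factor is a function of at most one bit of $x$. So this average has degree at most $d$. □

**Theorem 3** *Given a boolean formula and an integer $k$, deciding whether the function it computes has threshold degree at most $k$ is EXPTIME-complete.*

*Proof.* The question is the feasibility of a linear program of exponential size, so it is in EXPTIME.

For hardness, take an instance $(\varphi,k)$ of the $k$-family problem. Replacing $k$ by $\min(k,n)$ and then adding an unused variable does not change the answer. Instances with $k<28$ can be solved in polynomial time, by repeatedly discarding assignments that violate the conditions. So assume $28\le k<n$.

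Let $F=f_\varphi\circ\mathrm{OR}_m$ with $m=18(3n)^4$. Formulas for its domain and its values can be written in polynomial time. By Corollary 5.1(b), $\deg_\pm(F)=w^+(f_\varphi)$. By Lemmas 6.1 and 6.2, $\deg_\pm(F^*)\le k$ if and only if $\varphi$ has no $k$-family. Since EXPTIME is closed under complement, the theorem follows. □

## 7 Comparing the theorems and conclusions

The two converses have different strengths.

- Theorem 1 accepts any inner function that is hard to approximate, and it produces the list explicitly. By Corollary 5.1(a), this hypothesis cannot give more than a list.
- Theorem 2 gives depth, which can be far larger than width: $\mathrm{OR}_n$ has width 1 and depth $n$. It uses the extra fact that the value of $\mathrm{OMB}_m$ can be overwritten many times.

For their particular outer functions, [S2] and [BCHTV] need only hardness with constant error, while Theorem 1 takes $W$ polynomial in $n$. For general outer functions this is unavoidable.

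To see it, let $n=16m^2$ and split the input into halves $u$ and $v$. Define $f$ when one half has Hamming weight $m$ and the other $4m^2$, with value 1 if $u$ is heavier. Every term of width at most $m$ is satisfied by inputs of both values, so $w(f)>m$. Yet $\deg_\pm(f\circ\mathrm{OR}_m)=1$, since it suffices to compare the total numbers of ones in the two halves. Lemma 4.2 gives $\deg_W(\mathrm{OR}_m)\ge\sqrt{m/(W+1)}$. So the inequality of Theorem 1 fails, even up to constant factors, if $17n^2$ is replaced by any $W=o(\sqrt n)$.

We leave three questions open.

1. Does Theorem 2 hold with $m$ of order $D(f)^2$, up to logarithmic factors, as in the example of Minsky and Papert?
2. Can the factors $\log\log N$ be removed from Corollary 6.1?
3. The proof of Theorem 2 argues through the adversary. Can a tree of depth $d$ be recovered from the polynomial in time $(nm)^{O(d)}$, with unit cost arithmetic?
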